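\documentclass[a4paper,11pt]{amsart}

\usepackage[left=2.7cm, right=2.7cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\adj}{\mathrel{T}}

\begin{document}

\title{Equational bases for multigranular approximations and rough sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the algebras determined by a fixed finite number $n$ of equivalences. The lattices embeddable into lattices
of optimistic upper approximations are characterized by one identity, which for $n = 1$ is the distributive law.
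The polarity lattices embeddable into lattices of optimistic rough sets are characterized by three identities.
The identities of pessimistic approximations have a finite basis if and only if $n \leq 2$. This holds both for the
Boolean algebras with the approximation operator and for the ortholattices of approximations.
\end{abstract}

\keywords{Multigranular approximation, rough set, representation theorem, finitely based variety, polarity lattice,
ortholattice, tolerance relation, line graph}

\maketitle

\section{Introduction and preliminaries} \label{Sec:Intro}

In the rough set theory of Z.~Pawlak \cite{Pawl82}, a subset of a universe $U$ is described by means of the classes of an
equivalence. The basic definitions make sense for any \emph{tolerance} $T$, that is, any reflexive and symmetric relation on $U$.
Writing $T(x) = \{y \mid x \adj y\}$, the \emph{lower} and \emph{upper approximations} of $X \subseteq U$ are
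\[ X_T = \{x \mid T(x) \subseteq X\} \qquad \text{and} \qquad X^T = \{x \mid T(x) \cap X \neq \emptyset\}. \]
Let $X^c = U \setminus X$ and $X^\bot = (X^T)^c$. The lower approximations are the sets with $X = X^{\bot\bot}$.
They form an ortholattice $\wp(U)_T$ whose meet is intersection and whose orthocomplementation is $^\bot$; see \cite{JarRad14}.
A nonempty set $C$ with $C \times C \subseteq T$ is a \emph{preblock}.

A \emph{polarity lattice} is a lattice with an order-reversing involution $\sim$. For an equivalence $E$, the \emph{rough sets}
$(X_E,X^E)$ form a distributive polarity lattice in which ${\sim}(A,B) = (B^c,A^c)$ and
\begin{equation} \tag{K}
x \wedge {\sim}x \leq y \vee {\sim}y .
\end{equation}
In the case of one equivalence, it is known exactly which algebras can be embedded into these structures. For the lattices of
approximations they are the distributive lattices. For rough sets they are the distributive polarity lattices satisfying (K),
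by a theorem of J.~A.~Kalman \cite{Kalman}. For $\wp(U)$ with the operator $X \mapsto X^E$ they are the monadic Boolean algebras.
Each of these classes is a variety which is \emph{finitely based}, that is, defined by finitely many identities.

Multigranular rough sets \cite{Qian2010,She2012} combine several equivalences. Let $n \geq 1$. An \emph{$n$-space} is a possibly
empty set $U$ with equivalences $P_1,\ldots,P_n$, and a \emph{class} of the space is a class of some $P_i$.
We abbreviate the formal sum $P_1 + \cdots + P_n$ by $\Sigma$. The \emph{optimistic approximations} of $X$ are
\[ X_\Sigma = X_{P_1} \cup \cdots \cup X_{P_n} \qquad \text{and} \qquad X^\Sigma = X^{P_1} \cap \cdots \cap X^{P_n}. \]
The map $X \mapsto X^\Sigma$ is a closure operator, so its images form a complete lattice $\wp(U)^\Sigma$ with meet $X \cap Y$
and join $(X \cup Y)^\Sigma$. Complementation is a dual isomorphism onto the lattice $\wp(U)_\Sigma$ of the sets $X_\Sigma$.
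The \emph{optimistic rough sets} $(X_\Sigma,X^\Sigma)$ form a coordinatewise ordered set $\mathit{RS}(\Sigma)$.
The \emph{pessimistic approximations} are those of the tolerance $T = P_1 \cup \cdots \cup P_n$. We call the Boolean algebra
$\wp(U)$ with the operator $X \mapsto X^T$ the \emph{pessimistic algebra} of the space, and $\wp(U)_T$ its
\emph{pessimistic ortholattice}.

J.~J{\"a}rvinen and S.~Radeleczki \cite{JarRad20} examined these structures for two equivalences $P$ and $Q$. They proved that
$\wp(U)^{P+Q}$ is distributive only when $P \cup Q$ is an equivalence. They also showed that $\mathit{RS}(P+Q)$ need not be a
lattice, and they described its Dedekind--MacNeille completion. Their results lead to the question of which laws replace
the classical ones.

The operators have also been studied in epistemic logic, where $X_\Sigma$ means ``somebody knows'' and $X_T$ means
``everybody knows''. Following \cite{AgWang,DLW}, Y.~Ding and Y.~Yang \cite{DingYang} axiomatized the first of these modalities
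for a fixed finite set of equivalences. This settles the case of the optimistic operator on a Boolean algebra. It does not
describe the lattices, because subreducts of a finitely based variety need not form a variety or be finitely axiomatizable.
We are not aware of an earlier axiomatization of the pessimistic operator alone for a fixed $n \geq 2$.

In this work we prove the following, for each $n \geq 1$.
\begin{enumerate}[\rm (I)]
\item The lattices embeddable into $\wp(U)^\Sigma$ for some $n$-space form a variety defined by one identity
(Theorem~\ref{Thm:Lattices}).
\item The polarity lattices embeddable into lattices of optimistic rough sets of $n$-spaces form a variety defined by three
identities (Theorem~\ref{Thm:Rough}).
\item The identities of the pessimistic algebras of $n$-spaces have a finite basis if and only if $n \leq 2$, and the same holds
for the pessimistic ortholattices (Corollary~\ref{Cor:Main}).
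\end{enumerate}
Sections~\ref{Sec:Lattices} and~\ref{Sec:Rough} contain the optimistic results. In Section~\ref{Sec:Pess} we give an explicit
set of axioms for pessimistic algebras and prove the negative part of (III). The positive part is proved in
Section~\ref{Sec:Two} for algebras and in Section~\ref{Sec:Ortho} for ortholattices.

We refer to \cite{bs81,DaPr02} for universal algebra and lattices. Filters and ideals are nonempty. A filter $F$ disjoint from a
down-set $D$ is maximal among such filters if and only if
\begin{equation} \label{Eq:Max}
\text{for each $y \notin F$ there is $x \in F$ with $x \wedge y \in D$.}
\end{equation}
We call a filter \emph{irreducible} if it is maximal among the filters disjoint from some ideal. Irreducible ideals are defined
dually. Zorn's Lemma is used without mention.

\section{Lattices of optimistic approximations} \label{Sec:Lattices}

For variables $x,y_1,\ldots,y_n,z$, let $\bar x = x \wedge \bigwedge_{i<j} (y_i \vee y_j)$. We introduce the identity
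\begin{equation} \tag{L$_n$}
(z \vee \bar x) \wedge \bigwedge_{i=1}^n (z \vee y_i) \; = \; z \vee \bigvee_{i=1}^n (\bar x \wedge y_i),
\end{equation}
and denote its left and right sides by $\ell_n$ and $r_n$. Every lattice satisfies $r_n \leq \ell_n$, and (L$_1$) is the
distributive law. Like the modal axioms of \cite{Ag26,AgWang}, the identity expresses the pigeonhole principle.

\begin{lemma} \label{Lem:Sound}
For every $n$-space, the lattice $\wp(U)^\Sigma$ satisfies $(\mathrm{L}_n)$.
\end{lemma}

\begin{proof}
A class is disjoint from $X$ if and only if it is disjoint from $X^\Sigma$. Hence a class meets a join in $\wp(U)^\Sigma$
exactly when it meets one of the joinands.

Assign members of $\wp(U)^\Sigma$ to the variables and suppose that $e \in \ell_n \setminus r_n$. Some class $P_k(e)$ is disjoint
from $r_n$, and thus from $z$. Since $e \in \ell_n$, this class meets every $y_i$ and contains a point $p \in \bar x$.
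As $p \notin r_n$, we have $p \notin y_i$ for all $i$. So there are indices $k_i$ with $P_{k_i}(p) \cap y_i = \emptyset$,
and they all differ from $k$. This is impossible for $n = 1$. For $n > 1$ we get $k_i = k_j$ for some $i < j$.
Then $p \notin y_i \vee y_j$, contrary to $p \in \bar x$.
\end{proof}

In a distributive lattice, the complement of an irreducible filter is an ideal. The next lemma takes the place of this fact.
It is essential that the ideal $I$ can be prescribed.

\begin{lemma} \label{Lem:Ideals}
Let $L$ satisfy $(\mathrm{L}_n)$, let $I$ be an irreducible ideal, and let $F$ be maximal among the filters disjoint from $I$.
Then there are irreducible ideals $I_2,\ldots,I_n$ such that $L \setminus F = I \cup I_2 \cup \cdots \cup I_n$.
\end{lemma}

\begin{proof}
The set $L \setminus F$ is the union of the ideals that are maximal among those disjoint from $F$. These ideals are irreducible.
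As repetitions are allowed, it suffices to show that at most $n-1$ of them differ from $I$.

Suppose that $J_1,\ldots,J_n$ are distinct such ideals, all different from $I$. By maximality, $J_i \nsubseteq I$, and the ideal
generated by $J_i \cup J_j$ meets $F$ whenever $i \neq j$. Forming finite joins inside each $J_i$, we find
$y_i \in J_i \setminus I$ with $y_i \vee y_j \in F$ for all $i \neq j$. By \eqref{Eq:Max}, there is $x \in F$ such that
$x \wedge y_i \in I$ for all $i$. Note that $\bar x \in F$, and so $\bar x \notin I$.

Let $I$ be maximal among the ideals disjoint from the filter $G$. None of $\bar x,y_1,\ldots,y_n$ is in $I$, so the dual
of \eqref{Eq:Max} gives $z \in I$ such that $z \vee \bar x$ and all $z \vee y_i$ belong to $G$. Now $\ell_n \in G$ and
$r_n \in I$, a contradiction.
\end{proof}

\begin{theorem} \label{Thm:Lattices}
A lattice $L$ can be embedded into $\wp(U)^\Sigma$ for some $n$-space if and only if it satisfies $(\mathrm{L}_n)$.
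If such an $L$ is finite, then $U$ can be chosen finite.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{Lem:Sound}. Assume that $L$ satisfies (L$_n$). Let $U$ consist of all tuples $e = (I_1,\ldots,I_n)$ of
irreducible ideals such that
\[ F_e = L \setminus (I_1 \cup \cdots \cup I_n) \]
is an irreducible filter. Two tuples are $P_i$-equivalent if their $i$th entries are equal. Define
$h(a) = \{e \in U \mid a \in F_e\}$. We claim that
\begin{equation} \label{Eq:Classes}
P_i(e) \cap h(a) \neq \emptyset \iff a \notin I_i .
\end{equation}
The implication from left to right is clear. If $a \notin I_i$, extend ${\uparrow}a$ to a filter $F$ that is maximal among those
disjoint from $I_i$. Lemma~\ref{Lem:Ideals} provides a tuple $e'$ with $i$th entry $I_i$ and $F_{e'} = F$.
Then $e' \in P_i(e) \cap h(a)$.

By \eqref{Eq:Classes}, $h(a)^\Sigma = h(a)$. Moreover, $e \in (h(a) \cup h(b))^\Sigma$ if and only if no $I_i$ contains both $a$
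and $b$, which means that $e \in h(a \vee b)$. Since each $F_e$ is a filter, $h(a \wedge b) = h(a) \cap h(b)$.

If $a \nleq b$, extend ${\downarrow}b$ to an ideal $I$ maximal among those disjoint from ${\uparrow}a$. Then extend ${\uparrow}a$
to a filter maximal among those disjoint from $I$. Lemma~\ref{Lem:Ideals} gives a tuple in $h(a) \setminus h(b)$.
Thus $h$ is an embedding. Clearly $U$ is finite when $L$ is.
\end{proof}

It follows that the dual of (L$_n$) characterizes the lattices embeddable into the lattices $\wp(U)_\Sigma$.
A theorem of the same kind for lattices of order-convex sets was proved by M.~Semenova and F.~Wehrung \cite{SeWe04}.

\begin{example} \label{Exa:Mk}
Let $M_k$ be the lattice of length two with $k$ atoms. Substituting distinct atoms for the variables shows that $M_{n+2}$ does
not satisfy (L$_n$). On the other hand, let $U$ be the set of $n$-tuples of distinct elements of $\{0,\ldots,n\}$, and let $P_i$
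be equality of the $i$th entries. Let $X_k$ be the set of tuples omitting $k$. A class with common entry $j$ meets $X_k$ exactly
when $j \neq k$. Hence $\emptyset,X_0,\ldots,X_n,U$ form a copy of $M_{n+1}$ in $\wp(U)^\Sigma$.

So the varieties of Theorem~\ref{Thm:Lattices} form a strictly increasing chain. Every finite lattice $L$ belongs to one of them.
Indeed, if $n > |L|$, then $y_i = y_j$ for some $i < j$, whence $\bar x \leq y_i$ and $\ell_n \leq z \vee \bar x \leq r_n$.
\end{example}

\section{Order structures of optimistic rough sets} \label{Sec:Rough}

For an $n$-space, consider the set of \emph{approximation pairs}
\[ \mathit{AP}(\Sigma) = \{ (A,B) \in \wp(U)_\Sigma \times \wp(U)^\Sigma \mid A \subseteq B \}. \]
It is a complete sublattice of the product and has the polarity ${\sim}(A,B) = (B^c,A^c)$.
Its subset $\mathit{RS}(\Sigma)$ is closed under $\sim$. For $n = 2$, part (a) of the following lemma is due to \cite{JarRad20},
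and we use the same argument.

\begin{lemma} \label{Lem:Pairs}
\begin{enumerate}[\rm (a)]
\item The Dedekind--MacNeille completion of $\mathit{RS}(\Sigma)$ is isomorphic to a polarity sublattice of $\mathit{AP}(\Sigma)$.
\item $\mathit{AP}(\Sigma)$ is isomorphic to the system of optimistic rough sets of an $n$-space on $U \times \{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S$ be the union of the singleton classes. Let $\mathit{IRS}(\Sigma)$ consist of the pairs
$(A,B) \in \mathit{AP}(\Sigma)$ with $B \cap S \subseteq A$. This set contains $\mathit{RS}(\Sigma)$ and is closed under $\sim$.
It is closed under arbitrary joins, because $X^\Sigma \cap S = X \cap S$ for all $X$. So it is a complete sublattice.
Each of its members $(A,B)$ is the join of the rough sets $(A,A^\Sigma)$ and $(\emptyset,\{b\}^\Sigma)$, where
$b \in B \setminus A$. Hence $\mathit{RS}(\Sigma)$ is join-dense in $\mathit{IRS}(\Sigma)$, and by the polarity also meet-dense.
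These properties characterize the completion.

(b) Replace each class $V$ by $V \times \{0,1\}$. The approximations of the new space are those of the old one multiplied by
$\{0,1\}$. For $(A,B) \in \mathit{AP}(\Sigma)$, the set $(A \times \{0,1\}) \cup (B \times \{0\})$ has the lower approximation
$A \times \{0,1\}$ and the upper approximation $B \times \{0,1\}$.
\end{proof}

In any polarity lattice, we write
\[ d(b) = b \vee {\sim}b \qquad \text{and} \qquad a \preceq b \iff a \wedge d(b) \leq b . \]
The following two conditions are therefore identities:
\begin{gather}
x \vee z \; \preceq \; (x \wedge y) \vee (x \wedge {\sim}y) \vee z, \tag{R} \\
\ell_n \preceq r_n . \tag{R$_n$}
\end{gather}

\begin{lemma} \label{Lem:Congruence}
Let $K$ be a polarity lattice satisfying {\rm (K)} and {\rm (R)}.
\begin{enumerate}[\rm (a)]
\item There is a lattice homomorphism $\pi$ from $K$ onto a lattice $L$ such that $\pi(a) \leq \pi(b)$ if and only if
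$a \preceq b$. It satisfies $\pi(x) = \pi(x \wedge y) \vee \pi(x \wedge {\sim}y)$.
\item If $a \preceq b$ and ${\sim}b \preceq {\sim}a$, then $a \leq b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x \wedge d(y) \leq b$, then the right side of (R) with $z = b$ equals $b$, and hence $x \wedge d(b) \leq b$.
So in an inequality $a \wedge d(y_1) \wedge \cdots \wedge d(y_k) \leq b$, the elements $d(y_i)$ can be replaced by $d(b)$ one at a
time. This shows that $a \preceq b$ if and only if $a \wedge c \leq b$ for some $c$ in the filter generated by all $d(y)$.
Consequently, $\preceq$ is a quasiorder which contains $\leq$ and is compatible with meets.

If $a \preceq b$, then $a \wedge {\sim}b \leq b$, and (R) gives
\[ a \vee z \preceq (a \wedge b) \vee (a \wedge {\sim}b) \vee z \leq b \vee z . \]
Thus $\preceq$ is also compatible with joins. We take for $\pi$ the quotient map of the lattice congruence
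${\preceq} \cap {\succeq}$. The last claim follows from (R) with $z = x \wedge y$.

(b) Applying $\sim$ to ${\sim}b \wedge d(a) \leq {\sim}a$, we get $a \leq b \vee (a \wedge {\sim}a)$. By (K), $a \leq d(b)$.
Hence $a = a \wedge d(b) \leq b$.
\end{proof}

\begin{theorem} \label{Thm:Rough}
For a polarity lattice $K$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $K$ can be embedded into $\mathit{RS}(\Sigma)$ for some $n$-space for which $\mathit{RS}(\Sigma)$ is a lattice;
\item $K$ can be embedded into the Dedekind--MacNeille completion of $\mathit{RS}(\Sigma)$ for some $n$-space;
\item $K$ satisfies {\rm (K)}, {\rm (R)} and $(\mathrm{R}_n)$.
\end{enumerate}
If such a $K$ is finite, then the space can be chosen finite.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): The completion preserves existing joins and meets.

(b)$\Rightarrow$(c): By Lemma~\ref{Lem:Pairs}(a), it is enough to check the identities in $\mathit{AP}(\Sigma)$. There
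$d(A,B) = (A \cup B^c, U)$, and the first component of $x \wedge {\sim}x$ is empty. This gives (K). It also shows that
\begin{equation} \label{Eq:Prec}
(A',B') \preceq (A,B) \iff B' \subseteq B .
\end{equation}
The second components of $y$ and ${\sim}y$ cover $U$, so the two sides of (R) have the same second component.
Finally, (R$_n$) follows from \eqref{Eq:Prec} and Lemma~\ref{Lem:Sound}.

(c)$\Rightarrow$(a): Let $\pi \colon K \to L$ be as in Lemma~\ref{Lem:Congruence}. By (R$_n$), the lattice $L$ satisfies (L$_n$).
Let $h \colon L \to \wp(U)^\Sigma$ be the embedding constructed in Theorem~\ref{Thm:Lattices}, and put $g = h \circ \pi$.

We claim that $g(a) \cup g({\sim}a) = U$. Let $e \in U$. The filter $F_e$ is maximal among those disjoint from some ideal $I$.
If it contains neither $\pi(a)$ nor $\pi({\sim}a)$, then by \eqref{Eq:Max} there is $\pi(x) \in F_e$ such that $\pi(x \wedge a)$
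and $\pi(x \wedge {\sim}a)$ are in $I$. Their join $\pi(x)$ is then in $I$, a contradiction.

It follows that $\eta(a) = (g({\sim}a)^c, g(a))$ belongs to $\mathit{AP}(\Sigma)$. Both components of $\eta$ are lattice
homomorphisms, and $\eta({\sim}a) = {\sim}\eta(a)$. If $\eta(a) \leq \eta(b)$, then $a \preceq b$ and ${\sim}b \preceq {\sim}a$,
so $a \leq b$. Thus $\eta$ is an embedding, and Lemma~\ref{Lem:Pairs}(b) gives (a). All the constructions preserve finiteness.
\end{proof}

By \eqref{Eq:Prec}, $\mathit{AP}(\Sigma)$ satisfies (R$_m$) exactly when $\wp(U)^\Sigma$ satisfies (L$_m$).
So these varieties also increase strictly with $n$, by Example~\ref{Exa:Mk}.

\section{Pessimistic approximations} \label{Sec:Pess}

From now on, a \emph{graph} is a set $V$ with a tolerance $T$. Vertices $p$ and $q$ are \emph{adjacent} if $p \adj q$, so that
each vertex is adjacent to itself. Otherwise we write $p \perp q$. All subgraphs are induced. We say \emph{simple graph} when
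the usual loopless notion is meant. The next definition is modelled on J.~Krausz's description of line graphs \cite{Krausz}.

\begin{definition}
An \emph{$n$-atlas} of $(V,T)$ is a covering $\mathcal{C}$ of $V$ by preblocks such that, whenever $p \in C_1 \in \mathcal{C}$,
there are $C_2,\ldots,C_n \in \mathcal{C}$ containing $p$ with $C_1 \cup \cdots \cup C_n = T(p)$.
A graph is \emph{$n$-granular} if it has an $n$-atlas. An \emph{$n$-obstruction} is a finite graph which is not $n$-granular
although all its proper subgraphs are.
\end{definition}

A disjoint union of $n$-granular graphs is $n$-granular, so obstructions are connected.

\begin{lemma} \label{Lem:Atlas}
\begin{enumerate}[\rm (a)]
\item A graph is $n$-granular if and only if all its finite subgraphs are.
\item If $(V,T)$ is $n$-granular, then $\wp(V)$ with the operator $X \mapsto X^T$ can be embedded into the pessimistic algebra
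of an $n$-space, and $\wp(V)_T$ into its pessimistic ortholattice.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The nonempty intersections of the members of an atlas with a subgraph form an atlas of that subgraph. Conversely, let
$\mathcal{C}_Y$ be an atlas of $Y$ for each finite $Y \subseteq V$. Take an ultrafilter on the set of these $Y$ which contains
$\{Y \mid p \in Y\}$ for each $p$. For any choice of $C_Y \in \mathcal{C}_Y \cup \{\emptyset\}$, form the set of vertices lying
in almost all $C_Y$. This limit operation commutes with finite unions, and the nonempty limits form an atlas of $V$.

(b) Let $U$ consist of the tuples $(p,C_1,\ldots,C_n)$ with $p \in C_i \in \mathcal{C}$ and $\bigcup_i C_i = T(p)$.
Let $P_i$ be equality of the entries $C_i$, and let $\rho \colon U \to V$ be the first projection. It is surjective, and it maps
the $P_i$-class of $(p,C_1,\ldots,C_n)$ onto $C_i$. Hence it maps the union of the $n$ classes onto $T(p)$.
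Therefore $\rho^{-1}$ is a Boolean embedding which preserves upper approximations. In particular, it preserves $^\bot$.
\end{proof}

A \emph{tolerance algebra} is a Boolean algebra $B$ with an operation $f$ satisfying
\[ f(0) = 0, \qquad f(x \vee y) = f(x) \vee f(y), \qquad x \leq f(x), \qquad f(f(x)^c) \leq x^c . \]
Pessimistic algebras are of this kind. The \emph{canonical graph} $(V,T)$ of $B$ has the ultrafilters as vertices, with
$u \adj u'$ if $f(a) \in u$ for all $a \in u'$. By \cite{JoTa51}, $T$ is a tolerance and $B$ can be embedded into $\wp(V)$ with
the operator $X \mapsto X^T$.

For a finite graph $H$, we take a variable $x_v$ for each vertex $v$ and define terms
\[ t_v^0 = x_v \wedge \bigwedge_{w \perp v} f(x_w)^c \qquad \text{and} \qquad
   t_v^{k+1} = t_v^k \wedge \bigwedge_{w \in T(v)} f(t_w^k). \]
Let $\varepsilon_H$ be the identity $\bigvee_v t_v^N = 0$, where $N = 2^{|H|}$.

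\begin{theorem} \label{Thm:Algebras}
For a tolerance algebra $B$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $B$ can be embedded into the pessimistic algebra of an $n$-space;
\item $B$ satisfies $\varepsilon_H$ for every $n$-obstruction $H$;
\item the canonical graph of $B$ is $n$-granular.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): Let $\mathcal{D}_k$ be the family of all $C \subseteq H$ such that, in some $n$-space and under some
assignment, a single class meets $t_w^k$ for every $w \in C$. By the definition of $t^0_w$, its nonempty members are preblocks.
The families $\mathcal{D}_k$ decrease and contain $\emptyset$, so $\mathcal{D}_k = \mathcal{D}_{k+1}$ for some $k < N$.
If $\mathcal{D}_k = \{\emptyset\}$, then $\varepsilon_H$ holds in all $n$-spaces, as required.

Otherwise, let $\mathcal{C}$ be the set of maximal members of $\mathcal{D}_k$, and let $v \in C \in \mathcal{C}$.
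Since $C \in \mathcal{D}_{k+1}$, in some space there is a class $P_j(e)$ with $e \in t_v^{k+1}$ which meets $t_w^k$ for all
$w \in C$. The sets
\[ C_i = \{ w \mid P_i(e) \cap t_w^k \neq \emptyset \} \qquad (1 \leq i \leq n) \]
belong to $\mathcal{D}_k$, contain $v$, and cover $T(v)$. By maximality, $C_j = C$. Enlarge the other $C_i$ to members of
$\mathcal{C}$. They are preblocks containing $v$, so the union is exactly $T(v)$. In particular, $\bigcup \mathcal{C}$ is closed
under adjacency, and it equals $H$ by connectedness. Thus $\mathcal{C}$ is an $n$-atlas of $H$, a contradiction.

(b)$\Rightarrow$(c): If (c) fails, then by Lemma~\ref{Lem:Atlas}(a) the canonical graph contains an obstruction $H$.
For $v \perp w$ in $H$, there is $a \in w$ with $f(a)^c \in v$. Let $x_w$ be the meet of the elements so chosen for $w$.
Then $t_v^0 \in v$ for all $v \in H$, and by induction $t_v^k \in v$ for all $k$. So $\varepsilon_H$ fails in $B$.

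(c)$\Rightarrow$(a): This follows from Lemma~\ref{Lem:Atlas}(b).
\end{proof}

We next use the theorem of P.~Erd\H{o}s \cite{Erdos} that there are finite simple graphs whose girth and chromatic number are both
arbitrarily large. Combining such graphs with ultraproducts is a known method in algebraic logic; compare \cite{HoVe05}.

\begin{theorem} \label{Thm:NFB}
Let $n \geq 3$. Neither the identities of the pessimistic algebras of $n$-spaces nor those of their pessimistic ortholattices
have a finite basis.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a finite simple graph which is not $n$-colourable. For each vertex $v$, put
$s_v = x_v \wedge \bigwedge_w x_w^\bot$, where $w$ runs over the neighbours of $v$. We claim that
\begin{equation} \label{Eq:Colour}
y = \bigvee_{v \in \Gamma} (y \wedge s_v^\bot)
\end{equation}
holds in the pessimistic ortholattice of any $n$-space. If $v$ and $w$ are neighbours, then $s_v \subseteq s_w^\bot$, and no class
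meets both $s_v$ and $s_w$. If a point $e$ belonged to no $s_v^\bot$, then we could colour each $v$ by an index $i$ with
$P_i(e) \cap s_v \neq \emptyset$, and this would be a proper colouring. So the sets $s_v^\bot$ cover $U$, and
\eqref{Eq:Colour} follows.

For $m \geq 4$, let $\Gamma_m$ be a finite simple graph with girth greater than $m$ and chromatic number at least $n+2$.
We may assume that all degrees are at least two. On its vertex set $V_m$, let $T_m$ be the tolerance for which $p \perp q$ means
that $pq$ is an edge of $\Gamma_m$. Let $B_m$ be the tolerance algebra on $\wp(V_m)$ given by $T_m$, and let
$L_m = \wp(V_m)_{T_m}$. As $\Gamma_m$ has no $4$-cycles, $\{p\}^{\bot\bot} = \{p\}$ for every $p$.

Fix $p \in V_m$. The set $\{p\}^\bot$ is independent in $\Gamma_m$, so the subgraph $\Gamma$ of $\Gamma_m$ on $T_m(p)$ is not
$n$-colourable. With $y = \{p\}$ and $x_v = \{v\}$ we have $s_v = \{v\}$, and the right side of \eqref{Eq:Colour} is empty.
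Thus $L_m$ violates an identity valid for $n$-spaces. So does $B_m$, by Theorem~\ref{Thm:Algebras}, because $T_m(p)$ is not a
union of $n$ preblocks.

Let $B$ and $L$ be nonprincipal ultraproducts of the $B_m$ and of the $L_m$. By {\L}o\'s's Theorem, for odd $r$ neither of them
has nonzero elements $x_1,\ldots,x_r$ with $x_i \leq x_{i+1}^\bot$ for all $i$ modulo $r$, where $x^\bot = f(x)^c$ in $B$.
Hence the relation $\perp$ has no odd cycles in the canonical graph of $B$. The same holds in the graph $(V,T)$ of proper filters
of $L$, in which $F \perp G$ means that $a \in F$ and $a^\bot \in G$ for some $a$. By \cite{Goldblatt}, the map
$a \mapsto \{F \mid a \in F\}$ embeds $L$ into $\wp(V)_T$.

Each of these two graphs is therefore the union of two preblocks $A_1$ and $A_2$. If $C$ is any preblock and $p \in C$, then
$T(p)$ is the union of $C$ and the two preblocks $(A_j \cap T(p)) \cup \{p\}$. Since $n \geq 3$, the family of all preblocks is an
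$n$-atlas. By Lemma~\ref{Lem:Atlas}(b), $B$ and $L$ satisfy all identities valid for $n$-spaces. A finite basis would thus hold
in some $B_m$ or $L_m$, respectively, which is impossible.
\end{proof}

\section{Pessimistic algebras of two equivalences} \label{Sec:Two}

In this section we determine the finite $2$-granular graphs. Vertices $p$ and $q$ are \emph{twins} if $T(p) = T(q)$, and a graph
is \emph{reduced} if it has no distinct twins. Adding a twin of $p$ preserves granularity, because we can add it to each member
of the atlas that contains $p$. So it suffices to consider connected reduced graphs.

Given a $2$-atlas $\mathcal{C}$ and $p \in C \in \mathcal{C}$, we choose $C[p] \in \mathcal{C}$ with $p \in C[p]$ and
$C \cup C[p] = T(p)$. We write $C[p,q]$ for $C[p][q]$, and so on. The following observation is used throughout:
\begin{equation} \label{Eq:Rule}
\text{if $w \adj p$ and $w \perp c$ for some $c \in C$, then $w \in C[p]$.}
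\end{equation}

An \emph{octahedron} consists of three pairs $a_i \perp b_i$ such that vertices of different pairs are adjacent.
It is \emph{centred} if some vertex is adjacent to all six of its vertices. A graph is a \emph{cocktail graph} if each vertex is
nonadjacent to at most one vertex.

\begin{lemma} \label{Lem:Cocktail}
A connected reduced $2$-granular graph containing a centred octahedron is a cocktail graph.
\end{lemma}

\begin{proof}
For a vertex $c$ of the octahedron, let $c'$ be the other vertex of its pair. A \emph{face} is a triple $(c_1,c_2,c_3)$ with one
vertex from each pair. Let $u$ be adjacent to all six vertices and let $u \in C \in \mathcal{C}$. Then $C$ contains a face and
$C[u]$ contains the opposite face. Further, if $D \in \mathcal{C}$ contains $(c_1,c_2,c_3)$, then $D[c_1]$ contains
$(c_1,c_2',c_3')$, and similarly for $c_2$ and $c_3$. It follows that each of the eight faces lies in a member of $\mathcal{C}$.

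Suppose that $w \adj c_1$. Then for every choice of $c_2$ and $c_3$, the vertex $w$ is adjacent to both $c_2,c_3$ or to both
$c_2',c_3'$. So it is nonadjacent to at most one vertex of the second and third pairs together. In particular, it has a neighbour
in each pair, and the argument can be repeated for the other pairs. Hence a vertex adjacent to one of the six vertices is
nonadjacent to at most one of them. Such a vertex $w$ is adjacent to both vertices of some pair. Since $T(w)$ is a union of two
preblocks, every neighbour of $w$ is adjacent to one of these two. By connectedness, every vertex of the graph is nonadjacent to
at most one vertex of the octahedron.

Now let $w \perp b_1$. We show that $w$ and $a_1$ are twins. Otherwise, we can write $\{w,a_1\} = \{s,t\}$ and find $x$ with
$x \adj s$ and $x \perp t$. Let $D \in \mathcal{C}$ contain $b_1$ and $a_2$. By \eqref{Eq:Rule}, $D[a_2]$ contains $s$ and $t$,
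and then $D[a_2,s]$ contains $x$ and $b_2$. Therefore $D[a_2,s,b_2]$ contains $t$ and $b_1$, although $t \perp b_1$.
As the graph is reduced, $w = a_1$.

Thus each vertex of a centred octahedron is nonadjacent only to its partner. If $v \perp w$ lie outside our octahedron, then they
form an octahedron with the second and third pairs, and it is centred by $a_1$. So $w$ is the only vertex nonadjacent to $v$.
\end{proof}

The \emph{line graph} of a simple graph has its edges as vertices, two edges being adjacent if they meet. A triangle is \emph{odd}
if some vertex outside it is adjacent to exactly one or to all three of its vertices. A.~C.~M.~van Rooij and H.~S.~Wilf
\cite{RoWi65} proved that a finite graph is a line graph if and only if no vertex has three pairwise nonadjacent neighbours and
there are no odd triangles $pqa$ and $pqb$ with $a \perp b$.

\begin{proposition} \label{Prop:Structure}
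A finite connected reduced graph is $2$-granular if and only if it is a line graph or a cocktail graph.
\end{proposition}

\begin{proof}
In a line graph, the sets of all edges at a common vertex form a $2$-atlas. In a cocktail graph, the maximal preblocks do.
Conversely, suppose that the graph has a $2$-atlas $\mathcal{C}$ and is not a line graph. By Lemma~\ref{Lem:Cocktail}, it is enough
to find a centred octahedron.

Each $T(p)$ is a union of two preblocks, so there are odd triangles $pqa$ and $pqb$ with $a \perp b$. As $p$ and $q$ are not twins,
we may assume that there is $z$ with $z \adj p$ and $z \perp q$. Write $T(p) = C \cup D$, where $C,D \in \mathcal{C}$ contain $p$.
Interchanging $C$ with $D$ and $a$ with $b$ if necessary, we have $q,a \in C$ and $b,z \in D$. Then $b \in C[q]$ and $q \in D[b]$.
The decompositions
\[ T(p) = C \cup D, \qquad T(q) = C \cup C[q], \qquad T(b) = D \cup D[b] \]
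show that no vertex is adjacent to exactly one of $p,q,b$. Let $M$ be the set of vertices adjacent to all three. Let $X$, $Y$, $Z$
be the sets of vertices whose neighbours among the three are exactly $\{p,q\}$, $\{p,b\}$, $\{q,b\}$, respectively. Then
\[ a \in X \subseteq C, \qquad z \in Y \subseteq D, \qquad Z \subseteq D[b]. \]
Since $pqb$ is odd, $M \neq \{p,q,b\}$. From here on, the situation is symmetric under interchanging $(C,q,a)$ and $(D,b,z)$.

\emph{Case 1: there are $y \perp y'$ in $M$.} Let $y \in C$ and $y' \in D$. Then $y' \in C[q]$, so $C[q,b]$ contains $y$ and $z$.
Hence $y \adj z$, and by symmetry $y' \adj a$. Moreover, $y \in D[b]$, and $D[b,y]$ contains $a$ and $z$. So the pairs $\{a,b\}$,
$\{q,z\}$, $\{y,y'\}$ form an octahedron centred by $p$.

\emph{Case 2: $M$ is a preblock.} Take $y \in M \setminus \{p,q,b\}$. By symmetry, let $y \in C$. Then $b \in C[y]$, which gives
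$T(y) \subseteq M \cup X \cup Y \cup Z$. If $y \in D$, then $T(y)$ contains $T(p) = M \cup X \cup Y$. As the graph is reduced,
$y$ then has a neighbour in $Z$. If $y \notin D$, then $y \in D[b]$ and $T(y)$ contains $T(q) = M \cup X \cup Z$.
In this case $y$ has a neighbour in $Y$, which we may take as $z$.

Suppose that $Z \neq \emptyset$. In both cases, $y$ is adjacent to $a$, $z$ and some $v \in Z$. We have $z,v \in C[y]$, so
$z \adj v$. If $y \in D$, then $a,v \in D[y]$, and consequently $a,z \in D[b,v]$. If $y \notin D$, then $a,z \in D[b,y]$, and
consequently $a,v \in D[z]$. So $a,z,v$ are pairwise adjacent, and the pairs $\{a,b\}$, $\{z,q\}$, $\{v,p\}$ form an octahedron
centred by $y$.

Finally, suppose that $Z = \emptyset$. Then $y \notin D$, and $T(y)$ is a proper subset of $T(p)$. So there is $z' \in Y$ with
$z' \perp y$. Since $a,z \in D[b,y]$, we have $a \adj z$. Since $b,z \in C[y]$, the set $C[y,z]$ contains $a$ and $z'$, whence
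$a \adj z'$. But now $D[b,y,a]$ contains both $z'$ and $q$, which contradicts $z' \perp q$.
\end{proof}

\begin{theorem} \label{Thm:Two}
Every $2$-obstruction has at most $19$ vertices. Hence the algebras embeddable into pessimistic algebras of $2$-spaces form a
finitely based variety.
\end{theorem}

\begin{proof}
A $2$-obstruction $H$ is connected and reduced, and it is neither a line graph nor a cocktail graph. By \cite{RoWi65}, it has a
connected subgraph $H_0$ with at most six vertices which is not a line graph. As long as two vertices of $H_0$ are twins in the
subgraph at hand, add a vertex of $H$ adjacent to exactly one of them. After at most five steps we have a connected subgraph $H_1$
in which no two vertices of $H_0$ are twins.

Fix $p \in H_0$. If some vertex of $H$ is at distance three from $p$, add a shortest path from $p$ to it. Otherwise, choose a
vertex $w$ nonadjacent to two vertices $w_1,w_2$, and a vertex adjacent to exactly one of $w_1,w_2$. Add these vertices, together
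with at most four more that connect them to $p$. In either case we obtain a connected subgraph $H_2 \supseteq H_1$ with at most
$19$ vertices, in which some vertex is nonadjacent to two vertices that are not twins.

Keep one vertex from each class of twins of $H_2$, including all vertices of $H_0$. The resulting graph is connected and reduced,
and it is neither a line graph nor a cocktail graph. By Proposition~\ref{Prop:Structure}, it is not $2$-granular, so it equals $H$.
The second claim now follows from Theorem~\ref{Thm:Algebras}.
\end{proof}

\section{Pessimistic ortholattices of two equivalences} \label{Sec:Ortho}

We call an ortholattice \emph{representable} if it can be embedded into $\wp(U)_{P \cup Q}$ for some equivalences $P$ and $Q$.
The terms of Section~\ref{Sec:Pess} use set complements, so a different argument is needed here.

\begin{remark}
Without the orthocomplementation, every lattice $L$ would be representable. Let $U = \{(x,y) \in L^2 \mid x \nleq y\}$, let $P$ and
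$Q$ be equality of the first and of the second entries, and let $T = P \cup Q$. For $h(a) = \{(x,y) \in U \mid x \leq a\}$ we have
$h(a)^T = \{(x,y) \in U \mid a \nleq y\}$ and $(h(a)^T)_T = h(a)$. It follows that $h$ is a lattice embedding into $\wp(U)_T$.
\end{remark}

Let $L$ be an ortholattice. For a subset $A \subseteq L$, we write $A^* = \{a^\bot \mid a \in A\}$. For a filter $F$, let
$N(F) = L \setminus (F \cup F^*)$. \emph{Components} of $N(F)$ and \emph{distances} in it refer to the graph on $N(F)$ in which
comparable elements are adjacent.

\begin{definition}
A \emph{side} of $L$ is an up-set which contains exactly one of $a$ and $a^\bot$ for each $a$. An \emph{edge at a filter $F$} is
a pair $\{S,S'\}$ of sides, possibly equal, with $S \cap S' = F$. A \emph{maximal filter of} a side $S$ is a filter $G$ that is
maximal among those contained in $S$. The symmetric difference of $S$ and $N(G)$ is then denoted by $S[G]$ and called a
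\emph{reflection} of $S$.

Every side is \emph{$0$-good}. A side is \emph{$(k+1)$-good} if all its reflections are $k$-good sides, and it is \emph{good} if
it is $k$-good for all $k$. An edge is $k$-good or good if both its members are.
\end{definition}

The members of an edge at $F$ agree outside $N(F)$ and partition $N(F)$. If the reflection $S[G]$ is a side, then $\{S,S[G]\}$ is
an edge at $G$.

\begin{lemma} \label{Lem:Edge}
Let $\{S,S'\}$ be an edge at $F$.
\begin{enumerate}[\rm (a)]
\item Each component of $N(F)$ is contained in $S$ or in $S'$.
\item Each filter disjoint from $F^*$ is contained in $S$ or in $S'$.
\item Each maximal filter $G \neq F$ of $S$ is irreducible.
\item If $F$ is a union of classes of a congruence, then so are $S$ and $S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) hold because $S$ and $S'$ are up-sets with union $L \setminus F^*$. In (c) we have $G \nsubseteq S'$, so by (b)
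the filter $G$ is maximal among those disjoint from the ideal $F^*$. Part (d) follows from (a), since congruence classes are
closed under meets.
\end{proof}

\begin{proposition} \label{Prop:Good}
An ortholattice is representable if and only if there is a good edge at each of its irreducible filters.
\end{proposition}

\begin{proof}
Assume the condition. Let $U$ be the set of ordered pairs $(S,S')$ that form a good edge, and let $P$ and $Q$ be equality of the
first and of the second entries. Put $h(a) = \{(S,S') \in U \mid a \in S \cap S'\}$. A class with common entry $S$ meets $h(a)$ if
and only if $a \in S$, as we see by reflecting $S$ at a maximal filter containing $a$. Hence $(S,S') \in h(a)^\bot$ if and only if
$a \notin S \cup S'$. This means that $h(a)^\bot = h(a^\bot)$. Clearly $h$ preserves meets. It is injective, because for
$a \nleq b$ some irreducible filter contains $a$ but not $b$.

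Conversely, let $L$ be a subalgebra of $\wp(U)_{P \cup Q}$. For a class $V$, let
$S_V = \{a \in L \mid a \cap V \neq \emptyset\}$. No class meets both $a$ and $a^\bot$. If one of the classes $P(e)$ and $Q(e)$
met neither, then $e \notin a^\bot$ and $e \notin a^{\bot\bot}$ would force the other to meet both. So each $S_V$ is a side.
Moreover, $a \in S_{P(e)} \cap S_{Q(e)}$ if and only if both classes are disjoint from $a^\bot$, that is, $e \in a$.

Let $\mathcal{S}$ be the closure of the set of all $S_V$ in the compact space $2^L$. It consists of sides. The set $\mathcal{E}$ of
pairs in $\mathcal{S}^2$ whose intersection is a filter is closed. If $a \in S \in \mathcal{S}$, then there is
$(S,S') \in \mathcal{E}$ with $a \in S'$. Indeed, this holds for the sides $S_V$, and for fixed $a$ the implication defines a
closed set of sides $S$. By compactness, for each maximal filter $G$ of $S$ there is $(S,S') \in \mathcal{E}$ with
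$G \subseteq S'$. Then $S \cap S' = G$ and $S' = S[G]$. So $\mathcal{S}$ is closed under reflections, and its members are good.

Let $F$ be maximal among the filters disjoint from an ideal $I$. For $a \in F$ and $b \in I$, a point of $a \setminus b$ gives a
pair in $\mathcal{E}$ whose intersection contains $a$ but not $b$. By compactness, the intersection of some pair in $\mathcal{E}$
contains $F$ and is disjoint from $I$. Hence it equals $F$.
\end{proof}

Let $\varphi \colon L \to M$ be a surjective homomorphism and $S$ a side of $M$. The maximal filters of $\varphi^{-1}(S)$ are
exactly the preimages of the maximal filters of $S$, and $\varphi^{-1}$ commutes with reflections. Therefore
\begin{equation} \label{Eq:Preimage}
\text{$S$ is good if and only if $\varphi^{-1}(S)$ is good.}
\end{equation}

\begin{corollary} \label{Cor:Variety}
The representable ortholattices form a variety.
\end{corollary}

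\begin{proof}
The class is closed under subalgebras. It is closed under products, as we can form disjoint unions of spaces. Let
$\varphi \colon L \to M$ be a surjective homomorphism, where $L$ is representable. If $F$ is an irreducible filter of $M$, then
$\varphi^{-1}(F)$ is irreducible by \eqref{Eq:Max}, and so there is a good edge at it. By Lemma~\ref{Lem:Edge}(d) and
\eqref{Eq:Preimage}, this edge is the preimage of a good edge at $F$.
\end{proof}

Let $\mathit{MO}_\kappa$ be the ortholattice consisting of $0$, $1$ and $\kappa$ pairs of orthocomplementary atoms. Any choice of
one atom from each pair gives, together with $1$, a side. So all its sides are good, and there is an edge at each of its proper
filters. We call a side or a proper filter of $L$ \emph{exceptional} if it is a union of fibres of a surjective homomorphism
$\varphi \colon L \to \mathit{MO}_\kappa$ with $\kappa \geq 2$. By \eqref{Eq:Preimage}, exceptional sides are good, and there is a
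good edge at each exceptional filter.

The next lemma plays the role of H.~Whitney's uniqueness theorem for line graphs \cite{Whitney}.

\begin{lemma} \label{Lem:Unique}
If $\{S,S'\}$ and $\{R,R'\}$ are distinct $3$-good edges at a filter $F$, then all four sides are exceptional.
\end{lemma}

\begin{proof}
Let $N = N(F)$, and let $Z = Z(F)$ be the set of elements of $F$ that lie above some element of $N$. As the edges are distinct,
$N$ is partitioned into the four nonempty sets
\[ A = N \cap S \cap R, \qquad B = N \cap S \cap R', \qquad A^*, \qquad B^*. \]
Each of them is a union of components. By renaming the sides, any one of them can play the role of $A$. Using only that the edges
are $2$-good, we first prove:
\begin{equation} \label{Eq:Cells}
\text{for each component $C \subseteq A$, the set $Z \cup C$ is a maximal filter of both $S$ and $R$.}
\end{equation}

Let $a \in A$ and let $G$ be a maximal filter of $S$ containing $a$. For $g \in G$, the element $g \wedge a$ lies in
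$S \setminus F \subseteq N$, and hence in $A$. So $G \subseteq A \cup Z \subseteq S \cap R$. The same applies to any filter in $R$
containing $a$, and thus $G$ is also a maximal filter of $R$. We have $B^* \subseteq S[G]$ and $B \subseteq R[G]$.
If $c \in F$ lies above an element of $B \cup B^*$, then $c$ belongs to $S \cap S[G]$ or to $R \cap R[G]$. So $c \in G$, and $c$
lies above $c \wedge a \in A$. By symmetry, an element of $F$ above an element of $A \cup A^*$ lies above an element of $B$.
Thus every element of $Z$ lies above an element of $B$, and $G = Z \cup C$, where $C = G \cap A$.

Next take $b \in B^*$ and a maximal filter $H$ of $S[G]$ containing $b$. If $x \in H \cap (A \cup A^*)$, then $x \wedge b$ is
neither in $N$ nor in $F$. So $(x \wedge b)^\bot \in Z \subseteq S[G]$, which contradicts $x \wedge b \in S[G]$.
Hence $A \subseteq N(H)$, and the up-set $S[G][H]$ meets $A$ exactly in $A \setminus C$. Both $C$ and $A \setminus C$ are therefore
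up-sets of $A$. Since $C$ is closed under meets, it is the component of $a$. This proves \eqref{Eq:Cells}.

Let $E = F \setminus Z$, and suppose that $E \neq \emptyset$. We show that $Z \cup E^*$ is a filter. With $G = Z \cup C$ as above,
$\{S,S[G]\}$ and $\{R,R[G]\}$ are $2$-good edges at $G$. They are distinct, because $R \neq S$ and $E \subseteq R \setminus S[G]$.
We have
\[ N(G) = \big( N \setminus (C \cup C^*) \big) \cup E \cup E^*. \]
No element of $E \cup E^*$ is comparable with an element of $N$. Further, $E$ is closed under meets, $E \subseteq S$, and
$E^* \subseteq S[G]$. So $E$ and $E^*$ are components of $N(G)$. Each element of $Z$ lies above an element of $B \subseteq N(G)$,
whereas no element of $C$ is comparable with an element of $N(G)$. Hence $Z(G) = Z$. Now \eqref{Eq:Cells}, applied to the two edges
at $G$, shows that $Z \cup E^*$ is a filter.

Call the components of $N$ \emph{cells}, and also $E$ and $E^*$ if they are nonempty. The cells partition
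$L \setminus (Z \cup Z^*)$, they are matched by $^*$ into $\kappa \geq 2$ pairs, and $Z \cup C$ is a filter for each cell $C$.
Map $Z$ to $1$, $Z^*$ to $0$, and the cells to the corresponding atoms of $\mathit{MO}_\kappa$. This map preserves $^\bot$.
It preserves meets, because the preimage of each principal filter is a filter. The four sides are unions of its fibres.
\end{proof}

\begin{corollary} \label{Cor:Local}
If there is a $4$-good edge at each irreducible filter of $L$, then $L$ is representable.
\end{corollary}

\begin{proof}
Consider the sides which are exceptional or belong to a $4$-good edge at an irreducible filter. By Proposition~\ref{Prop:Good}, it
suffices to show that this set is closed under reflections. Reflections of exceptional sides are exceptional. Let $S$ be of the
second kind and let $G$ be a maximal filter of $S$. Then $G$ is irreducible by Lemma~\ref{Lem:Edge}(c), and $\{S,S[G]\}$ is a
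$3$-good edge at $G$. Either it is the $4$-good edge at $G$ given by the assumption, or $S[G]$ is exceptional by
Lemma~\ref{Lem:Unique}.
\end{proof}

It remains to show that a good edge at a nonexceptional filter can be recovered from the filter and finitely many elements.

\begin{lemma} \label{Lem:Back}
Let $\{R,S\}$ be a good edge. If $R$ is a union of fibres of a surjective homomorphism
$\varphi \colon L \to \mathit{MO}_\kappa$, where $\kappa \geq 2$, then so is $S$.
\end{lemma}

\begin{proof}
Let $G = R \cap S$. The filter $\varphi(G) \subseteq \varphi(R)$ contains at most one atom, so there is an atom
$c \in \varphi(R) \setminus \varphi(G)$. The fibre of $c^\bot$ is contained in $N(G) \setminus R$, and hence in $S$.
As $S$ is an up-set, it contains the filter $D = \varphi^{-1}(\{c^\bot,1\})$. Then $S$ is disjoint from the fibre of $0$, so $D$ is
a maximal filter of $S$. Now apply Lemma~\ref{Lem:Edge}(d) to the edge $\{S,S[D]\}$.
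\end{proof}

\begin{lemma} \label{Lem:Definable}
Let $\{S,S'\}$ be a good edge at a filter $F$ which is not exceptional. Then $S \setminus F$ is the union of at most two balls of
radius three in $N(F)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem:Edge}(a), a ball centred in $S \setminus F$ is contained in $S \setminus F$. So if the claim fails, there are
$a_1,a_2,a_3 \in S \setminus F$ at pairwise distances greater than three. Choose maximal filters $G_1 \ni a_1$ and $G_2 \ni a_2$ of
$S$, and a maximal filter $H \ni a_3^\bot$ of $S'$. We have $G_1 \neq G_2$, since otherwise $a_1 \wedge a_2 \in N(F)$.
Also $G_i \cap H^* = \emptyset$ for $i = 1,2$, since an element $g$ of this set would give the path
\[ a_i \; \geq \; a_i \wedge g \; \leq \; a_3 \vee g \; \geq \; a_3 \]
in $N(F)$. As $a_i \notin S'$, Lemma~\ref{Lem:Edge}(b) for the edge $\{S',S'[H]\}$ gives $G_i \subseteq S'[H]$.

Let $K \supseteq H$ be a maximal proper filter of $L$. It is disjoint from $H^*$, so it lies in $S'$ or in $S'[H]$. In the first
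case $K = H$. Thus $K \subseteq S'[H]$ in both cases, and consequently $K \cap G_i^* = \emptyset$. Since
$a_3^\bot \in K \setminus S$, we get $K \subseteq S[G_i]$ for $i = 1,2$.

So $K$ is a maximal filter of each of the good sides $S'[H]$, $S[G_1]$ and $S[G_2]$. These are distinct, because the first contains
both $G_1$ and $G_2$, while $S[G_i]$ contains only $G_i$. Hence $S[G_1]$ belongs to one of two distinct good edges at $K$, and it is
exceptional by Lemma~\ref{Lem:Unique}. Applying Lemma~\ref{Lem:Back} to $\{S[G_1],S\}$ and then to $\{S,S'\}$, we see that
$F = S \cap S'$ is exceptional, a contradiction.
\end{proof}

\begin{theorem} \label{Thm:Ortho}
The ortholattices embeddable into pessimistic ortholattices of $2$-spaces form a finitely based variety.
\end{theorem}

\begin{proof}
They form a variety by Corollary~\ref{Cor:Variety}. Suppose that it is not finitely based, and enumerate its identities. For each
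$m$ there is a nonrepresentable ortholattice $L_m$ satisfying the first $m$ of them. A nonprincipal ultraproduct $L$ of the $L_m$
is then representable.

By Corollary~\ref{Cor:Local}, each $L_m$ has an irreducible filter $F_m$ at which there is no $4$-good edge. In particular, $F_m$
is not exceptional. Let $F \subseteq L$ be the ultraproduct of the $F_m$. Since \eqref{Eq:Max} is a first-order condition, $F$ is
irreducible. So there is a good edge $\{S,S'\}$ at $F$.

Being exceptional is a first-order property of the structure $(L,F)$. Indeed, suppose that $\varphi$ witnesses it. Then
$\varphi^{-1}(1)$ is the set $Z(F)$ of elements of $F$ above an element of $N(F)$, and
\[ \varphi(a) = \varphi(b) \iff (a \wedge b) \vee (a^\bot \wedge b^\bot) \in Z(F). \]
One sentence can state that this relation is a congruence, that $F$ is a union of its classes, and that the quotient has length two
and at least six elements. By {\L}o\'s's Theorem, $F$ is not exceptional.

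By Lemma~\ref{Lem:Definable}, $S$ and $S'$ are definable in $(L,F)$ with parameters. Hence they are ultraproducts of sets $S_m$ and
$S_m'$, which form an edge at $F_m$ for almost all $m$. These edges are not $4$-good. Interchanging $S$ and $S'$ if necessary, we
find $k \leq 4$ such that, for almost all $m$, some $k$ successive reflections lead from $S_m$ to a set that is not a side.
Form the ultraproducts of the filters used in these reflections. By \eqref{Eq:Max}, they are maximal filters of the corresponding
sides of $L$. So $k$ reflections lead from $S$ to a set that is not a side. This contradicts the goodness of $S$.
\end{proof}

For $n = 1$, the pessimistic algebras generate the variety of monadic Boolean algebras, and the pessimistic ortholattices generate
that of Boolean algebras. Together with Theorems~\ref{Thm:NFB}, \ref{Thm:Two} and~\ref{Thm:Ortho}, this gives our final result.

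\begin{corollary} \label{Cor:Main}
For $n \geq 1$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item the identities of the pessimistic algebras of $n$-spaces have a finite basis;
\item the identities of the pessimistic ortholattices of $n$-spaces have a finite basis;
\item $n \leq 2$.
\end{enumerate}
\end{corollary}

\section*{Some concluding remarks}

The optimistic and pessimistic approximations differ only by interchanging ``or'' and ``and'', but their equational theories behave
differently. In the optimistic case, the classical representations of distributive lattices and Kleene lattices extend to every
finite number of equivalences, with (L$_n$) in place of distributivity. In the pessimistic case, finitely many identities suffice
for two equivalences but not for three or more. In the language of epistemic logic, the logic of ``everybody knows'' as the only
modality, for $n$ agents with S5 knowledge, is finitely axiomatizable as a normal modal logic exactly when $n \leq 2$.

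Some questions remain open. The proof of Theorem~\ref{Thm:Ortho} does not exhibit a basis, and we have not tried to optimize the
bound in Theorem~\ref{Thm:Two}. For $n \geq 3$, we have not determined whether the ortholattices embeddable into pessimistic
ortholattices form a variety. It would also be interesting to settle the finite basis problem for the intermediate lower
approximations, which require that at least $k$ of the $n$ classes of a point be contained in the set.

\end{document}
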